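# Sensor Scheduling under Fast Sampling: Which Distance Should a Covariance Tracker Use?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance tracking algorithm of Maity, Hartman and Baras turns a convex sensor design into a schedule by steering the Kalman error covariance toward a reference in the Frobenius norm. We ask whether it tracks in a very favorable regime: a time-invariant plant with positive definite process noise, a nondegenerate design, and a sampling period $h\to0$. It need not. With five states and two sensors, its long-run cost can exceed the optimum by any prescribed factor. In dimension at least three, a smooth nondegenerate distance makes the reference stable for every such system if and only if it agrees to second order, up to scale, with the Fisher–Rao metric. With the Kullback–Leibler divergence, the tracker exceeds the design bound by $O(h^2)$, and no schedule achieves a smaller order. When the optimal sensor frequencies are rationally independent, we identify the exact coefficient of $h^2$ for the optimal schedule. If, in addition, only two sensors are active, this coefficient has a closed form and the Kullback–Leibler tracker attains it.

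## 1 Introduction

### 1.1 Motivation and Prior Work

Choosing one sensor per step to minimize the error of a Kalman filter is a hard combinatorial problem. Maity, Hartman and Baras [1] approach it in two stages. A semidefinite program first designs an ideal sensor whose information matrix is a mixture of the available ones. A tracker then selects, at each step, the real sensor that brings the error covariance closest to that of the ideal sensor. The same strategy has been applied to actuators [2].

Closeness is measured in the Frobenius norm, and the effect of this choice does not seem to have been examined. The bound in [1, Lemma 2] leaves it open. That bound contains the unknown optimal schedule. It also grows geometrically with the horizon unless a closed-loop matrix has operator norm at most one, which stability does not imply.

Fast sampling isolates the question, because the first stage then loses nothing in the limit. Le Ny, Feron and Dahleh [3] showed that rapidly switching periodic policies approach the relaxed bound. Chen, Belabbas and Başar [4] showed that only the frequencies of the sensors matter to leading order. For general switched systems, sum-up rounding follows a relaxed trajectory within $O(h)$ on bounded intervals [5]. These results do not determine the leading term of the loss, or the ordering of measurements that minimizes it. Exactly optimal orderings are known for scalar plants [6].

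Several of our tools are classical. Riccati maps are nonexpansive in the affine-invariant, or Fisher–Rao, metric [7]. The sliding motion of a relay is governed by the zeros of the plant [8]. Lemma 1 is an instance of the rotated cost of economic predictive control [9]. The combinatorial problem that appears in the limit is a level scheduling problem in the sense of [10]. We bound its value by a Voronoi second moment [11] and by a divisor method of apportionment [12]. For two sensors it reduces to the uniform error law of sigma–delta modulation [13].

### 1.2 Contribution of This Work

All results concern time-invariant systems with positive definite process noise and a nondegenerate optimal design (Assumption 1). The cost is the long-run average error, and $h$ is small.

First, the algorithm of [1], run with its own finite-horizon reference, can abandon a sensor forever and lose an arbitrarily large factor (Theorem 1).

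Second, in dimension at least three we determine all smooth nondegenerate distances for which the reference is stable on every system. They are those that agree locally with a multiple of the Fisher–Rao metric (Theorem 2). Sufficiency reflects the contraction property in [7], and the new part is necessity.

Third, the Kullback–Leibler tracker exceeds the design bound by $O(h^2)$, and this order is optimal among all schedules (Theorem 3).

Finally, for rationally independent frequencies we find the exact second-order term of the optimal cost, which to our knowledge was not known. A look-ahead rule approaches it for any number of sensors. The Kullback–Leibler tracker attains it when two sensors are active (Theorem 4).

Section 2 states the problems. Section 3 contains the results and their proofs. Section 4 evaluates them on an example, and Section 5 concludes.

## 2 Problem Formulation

Fix $A\in\mathbb R^{n\times n}$, $W\succ0$ and an initial covariance $\Sigma_0\succ0$. Sampling with period $h$ gives
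$$X_{t+1}=A_hX_t+w_t,\qquad Y_t^i=C^iX_t+v_t^i,\qquad i\in\mathsf N=\{1,\dots,N\}.$$
Here $A_h=e^{hA}$. The noises are independent and Gaussian, with covariances $W_h=\int_0^he^{sA}We^{sA^\top}ds$ and $V^i/h$. Put $R^i=C^{i\top}(V^i)^{-1}C^i$ and $R(\theta)=\sum_i\theta_iR^i$.

Under a schedule $\sigma$, the filtered covariance $P_t$ and its inverse $Q_t$ satisfy $Q_0=\Sigma_0^{-1}+hR^{\sigma(0)}$ and
$$Q_t=Q_{t-1}+h\big(\phi_h(Q_{t-1})+R^{\sigma(t)}\big),\qquad \phi_h(Q)=\frac{(A_hQ^{-1}A_h^\top+W_h)^{-1}-Q}{h}.\tag{1}$$
The map $\phi_h$ is matrix concave, by the Woodbury identity. It extends smoothly to $h=0$, with $\phi_0(Q)=-QA-A^\top Q-QWQ$.

**Problem 1 (Scheduling).** Find $J_h^*=\inf_\sigma J_h(\sigma)$, where $J_h(\sigma)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\operatorname{tr}P_t$.

The design problem of [1] replaces $R^{\sigma(t)}$ by $R(\theta_t)$, with $\theta_t$ a probability vector, and minimizes the total error over a finite horizon. Its stationary form is the following.

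**Problem 2 (Design).** Minimize $\operatorname{tr}Q^{-1}$ over probability vectors $\theta$ and matrices $Q\succ0$ with $\phi_h(Q)+R(\theta)=0$. Denote the value by $J_h^o$.

For a feasible pair $(\theta,\bar Q)$ at $h=0$, write
$$\bar P=\bar Q^{-1},\quad \bar R=R(\theta),\quad G=-(A+W\bar Q),\quad \mathcal LE=EG+G^\top E.$$
Thus $\mathcal L$ is the derivative of $\phi_0$ at $\bar Q$. Let $\langle E,E'\rangle=\operatorname{tr}(\bar PE\bar PE')$, with norm $\|\cdot\|$. Since $G\bar P+\bar PG^\top=-(W+\bar P\bar R\bar P)$, the matrix $G$ is Hurwitz and
$$\langle E,\mathcal LE\rangle=-\operatorname{tr}\big[E\bar PE\,(W+\bar P\bar R\bar P)\big]\le-c\|E\|^2.\tag{2}$$
Throughout, $c$ and $C$ are positive constants independent of $h$ and $t$. Let $M\succ0$ solve $GM+MG^\top=-\bar P^2$. Then $-\operatorname{tr}(MR^i)$ is the derivative of the design cost with respect to $\theta_i$.

**Assumption 1.** There is a feasible pair at $h=0$ whose support $\mathsf S=\{i:\theta_i>0\}$ is exactly the set of maximizers of $\operatorname{tr}(MR^i)$. Moreover, $|\mathsf S|\ge2$ and the matrices $R^i$, $i\in\mathsf S$, are affinely independent.

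This is the optimality condition for Problem 2, with strict complementarity and nondegeneracy. We call such a system *regular* and the sensors in $\mathsf S$ *active*. Lemma 1 shows that Problem 2 then has a unique optimal covariance $\bar P_h=\bar Q_h^{-1}$ for small $h$.

A *criterion* is a smooth function $D$ of two positive definite matrices such that
$$D(P+H,P)=d_P(H)+O(\|H\|_F^3),$$
where each $d_P$ is a positive definite quadratic form.

> **Algorithm 1 ($D$-tracker).** At each time $t$, select the sensor $i\in\mathsf S$ whose filtered covariance $P_t$ minimizes $D(P_t,\bar P_h)$. Ties are broken arbitrarily.

The *Kullback–Leibler (KL) tracker* uses $D(P,P')=\operatorname{tr}(P'P^{-1})-\log\det(P'P^{-1})-n$. In terms of the predicted covariance $P_{t|t-1}$, it selects
$$\sigma(t)\in\arg\max_{i\in\mathsf S}\ \Big[\log\det(I+hP_{t|t-1}R^i)-h\operatorname{tr}(\bar P_hR^i)\Big].\tag{3}$$
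This is the greedy information rule with a fixed price for each sensor.

## 3 Tracking the Reference Covariance

### 3.1 Scheduling as an Exact Tracking Problem

We first express the excess cost of any schedule as a tracking error. Its quadratic part is the positive definite form
$$q(E)=\operatorname{tr}(\bar P^2E\bar PE)+\operatorname{tr}(MEWE).\tag{4}$$

**Lemma 1.** *For a regular system and small $h$, Problem 2 has a unique solution $(\theta^h,\bar Q_h)=(\theta,\bar Q)+O(h)$, and $\theta^h$ has support $\mathsf S$. Every schedule satisfies*
$$J_h(\sigma)-J_h^o=\limsup_{T\to\infty}\frac1T\sum_{t<T}\big[\mathcal D_h(E_t)+\rho_h(\sigma(t))\big],\qquad E_t=Q_t-\bar Q_h.\tag{5}$$
*Here $\rho_h=0$ on $\mathsf S$ and $\rho_h\ge c$ off $\mathsf S$. Also $\mathcal D_h(E)\ge c\min\{\|E\|^2,1\}$, and $\mathcal D_h(E)=q(E)+O(h\|E\|^2+\|E\|^3)$ near $E=0$.*

*Proof.* By (2), $\mathcal L$ is invertible. The constraint of Problem 2 therefore determines $Q$ smoothly from $h$ and the weights, near the given pair. At $h=0$, the second derivative of the cost in a direction $\xi$ is $2q(\mathcal L^{-1}R(\xi))$. By affine independence, this is positive for nonzero $\xi$ tangent to the face spanned by $\mathsf S$. The implicit function theorem gives a critical point $(\theta^h,\bar Q_h)$ on this face, smooth in $h$.

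Let $\mathcal L_h$ be the derivative of $\phi_h$ at $\bar Q_h$. Let $M_h=M+O(h)\succ0$ solve $\mathcal L_h^*M_h=-\bar P_h^2$, where the adjoint refers to the trace pairing. Put
$$\Delta_i^h=R^i-R(\theta^h),\qquad \rho_h(i)=-\operatorname{tr}(M_h\Delta_i^h).$$
Criticality and Assumption 1 give the stated properties of $\rho_h$.

For $Q=\bar Q_h+E$, concavity gives $B_h(E):=\phi_h(\bar Q_h)+\mathcal L_hE-\phi_h(Q)\succeq0$. Define
$$\mathcal D_h(E)=\operatorname{tr}(\bar P_hEQ^{-1}E\bar P_h)+\operatorname{tr}(M_hB_h(E)).$$
The first term is at least $c\|E\|^2/(1+\|E\|)$, and $B_0(E)=EWE$. This gives both estimates on $\mathcal D_h$.

By (1), $E_{t+1}-E_t=h[\mathcal L_hE_t-B_h(E_t)+\Delta^h_{\sigma(t+1)}]$. Pair this with $M_h$ and use $Q^{-1}=\bar P_h-\bar P_hE\bar P_h+\bar P_hEQ^{-1}E\bar P_h$ to obtain
$$\operatorname{tr}P_t-\operatorname{tr}\bar P_h=\mathcal D_h(E_t)+\rho_h(\sigma(t+1))+h^{-1}\operatorname{tr}\big[M_h(E_{t+1}-E_t)\big].$$
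The same computation at any feasible pair $(\vartheta,Q)$ gives
$$\operatorname{tr}Q^{-1}-\operatorname{tr}\bar P_h=\mathcal D_h(E)+\textstyle\sum_i\vartheta_i\rho_h(i),$$
so the critical point is the unique optimum. Finally, $Q_t\preceq W_h^{-1}+hR^{\sigma(t)}$ for $t\ge1$. The telescoping term therefore vanishes on average, which proves (5). ∎

### 3.2 Failure of the Frobenius Norm

The next result concerns the algorithm exactly as proposed in [1]. Its reference $P_t^o$ solves the finite-horizon design problem started from $\Sigma_0$, and it minimizes $\|P_t-P_t^o\|_F$ at each step.

**Theorem 1.** *For every $\Gamma>1$ there is a regular system with $n=5$ and $N=2$, together with an initial covariance, such that the following holds for all small $h$. The reference $P_t^o$ does not depend on the horizon. However ties are broken, the schedule $\sigma$ of [1, Algorithm 1] is eventually constant, and $J_h(\sigma)\ge\Gamma J_h^o$.*

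By Theorem 3 below, $J_h^*=J_h^o+O(h^2)$. The loss is therefore caused by the tracker.

*Proof.* **The system.** We describe it in coordinates for which the physical state is $\Omega^{1/2}X_t$. The cost is then $\operatorname{tr}(\Omega P)$, and the squared Frobenius distance is $F(Q)=\operatorname{tr}[(\Omega(Q^{-1}-P_t^o))^2]$. Let $K=10^6$, $\Sigma_0=I$, and
$$A=\operatorname{diag}\Big(0,\begin{bmatrix}1/2&-1\\0&1/2\end{bmatrix},0,0\Big),\qquad \Omega=\operatorname{diag}\Big(1,\begin{bmatrix}1&-K\\-K&K^2+1\end{bmatrix},1,1\Big),$$
$$W=\operatorname{diag}(\tfrac14I_3,\epsilon I_2),\qquad \bar R=A+A^\top+W,$$
$$R^\pm=\bar R\pm\big[\eta(e_1e_2^\top+e_2e_1^\top)+\epsilon\gamma(e_4e_4^\top-e_5e_5^\top)\big].$$
We choose $\gamma<1$ close to one, then $\eta$ small, then $\epsilon$ small, and finally $h$ small. Both $R^\pm$ are positive definite. Write $u_t=\pm1$ for the selected sensor. The first three states will mislead the tracker, and the last two will carry the resulting cost.

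Let $U$ negate the first coordinate and exchange the last two. Call $Q$ *even* if $UQU=Q$. Conjugation by $U$ fixes $A$, $W$ and $\Omega$, and exchanges $R^\pm$. The system is therefore regular, with $\theta=(\frac12,\frac12)$ and $\bar Q=I$, and $J_h^o\to K^2+5$.

By [1, Theorem 1], the finite-horizon design is equivalent to a convex program. Its objective is strictly convex in $(Q_t)$, so its optimum is unique and hence even. It therefore uses $\bar R$ at every step, whatever the horizon.

**Reduction to three variables.** Each $Q_t$ is block diagonal, with a $3\times3$ block and two scalars. By (2), the first block stays within $O(\eta+h)$ of $I$. The scalars follow
$$\zeta\mapsto\zeta/(1+h\epsilon\zeta)+h\epsilon(1\pm\gamma u_t)$$
and stay in $[\sqrt{1-\gamma},2]$. The reference obeys the same bounds. The odd part of $Q_t$ is described by
$$\xi_t=\Big(\frac{(Q_t)_{12}}\eta,\ \frac{(Q_t)_{13}}\eta,\ \frac{(Q_t)_{44}-(Q_t)_{55}}{2\epsilon\gamma}\Big)^\top.$$
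Let $\tilde\xi_t$ be its value before the measurement. Then $\tilde\xi_0=0$ and $\xi_t=\tilde\xi_t+hu_tb$, where $b=(1,0,1)^\top$.

Put $\delta=10^{-5}$. The odd part of $\phi_h(Q)$ vanishes for even $Q$. Integrating its derivative from the even part of $Q_t$ to $Q_t$ gives
$$\tilde\xi_{t+1}=\xi_t+h\mathcal A_t\xi_t,\qquad \|\mathcal A_t-\mathcal A\|_\infty\le\delta,\qquad \mathcal A=\begin{bmatrix}-1&0&0\\1&-1&0\\0&0&0\end{bmatrix},\tag{6}$$
where $\mathcal A_t$ is block diagonal with blocks of sizes two and one.

Consider the value of $F$ for $u_t=1$ minus its value for $u_t=-1$. This difference also vanishes when $\tilde\xi_t=0$. On the first block, the Hessian of $F$ is within $O(\eta+h)$ of $(E,E')\mapsto2\operatorname{tr}(\Omega E\Omega E')$. Suppressing $t$, the difference therefore equals
$$8h\eta^2\big[\tilde\xi_1-K\tilde\xi_2+O(\eta+h)(|\tilde\xi_1|+|\tilde\xi_2|)\big]+O_\gamma\big(h\epsilon\min\{|\tilde\xi_3|,1\}\big).$$
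Consequently,
$$K\tilde\xi_2>\tilde\xi_1+\delta\big(|\tilde\xi_1|+|\tilde\xi_2|+\min\{|\tilde\xi_3|,1\}\big)\quad\Longrightarrow\quad u=1.\tag{7}$$

**Escape from the reference.** By symmetry, assume $u_0=1$. Put
$$k_t=h\sum_{s\le t}u_s,\qquad m_t=h\sum_{s\le t}k_s,\qquad r_t=\tilde\xi_{t+1}-k_tb,$$
with $m_{-1}=0$ and $r_{-1}=0$. Let $\tau$ be the first time at which $m_t\ge a:=10^{-4}$. We prove by induction that, for $t\le\tau$,
$$\text{(i)}\ \ k_t\ge\max\{0,\,100m_{t-1}-h\},\qquad \text{(ii)}\ \ \|r_t-m_t(-1,1,0)^\top\|_\infty\le m_t/2.$$

Statement (i) holds at $t=0$. Suppose (i) holds up to time $t$ and (ii) holds before $t$. By parity, $k_s\ge h$ for even $s\le t$, so $m_t\ge(t+1)h^2/2$. Summing (i) now gives $100h\sum_{s<t}m_s\le m_t+th^2\le3m_t$. By (6), $r_s=r_{s-1}+h\mathcal A_s(r_{s-1}+k_sb)$. Hence
$$\|r_t-m_t\mathcal Ab\|_\infty\le\delta m_t+3h\sum_{s<t}\tfrac32m_s\le m_t/2,$$
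which is (ii). Together with (7), it shows that $u_{t+1}=1$ whenever $k_t\le100m_t$.

Now let $t<\tau$. If $k_t>100m_t$, then $k_t\ge h$, and (i) holds at $t+1$ for either choice of sensor. Otherwise $k_t\le100m_t<1/100$, and
$$k_{t+1}=k_t+h\ge100m_{t-1}=100m_t-100hk_t\ge100m_t-h.$$
This completes the induction, and the lower bound on $m_t$ shows that $\tau$ is finite. At time $\tau$, (i) gives $(1+100h)k_\tau\ge100m_\tau-h$, so $k_\tau\ge3m_\tau$. By (ii), $\tilde\xi_{\tau+1}$ lies in the region
$$\mathcal K=\{\tilde\xi_1\ge a,\ \tilde\xi_2\ge a/2\}.$$

**Lock-in.** Induction in (6) gives $|\xi_1|\le3/2$ and $|\xi_2|\le2$ at all times. On $\mathcal K$ we have $K\tilde\xi_2\ge50$, so (7) forces $u=1$. The next values of $\tilde\xi_1$ and $\tilde\xi_2$ are then at least
$$(1-h)(a+h)-2h\delta\ge a\qquad\text{and}\qquad(1-h)a/2+ha-2h\delta\ge a/2.$$
Thus $u_t=1$ for all $t>\tau$. The entry $(Q_t)_{55}$ converges to a number $\zeta$ with $\zeta^2=(1-\gamma)(1+h\epsilon\zeta)\le2(1-\gamma)$. Hence $J_h(\sigma)\ge(2(1-\gamma))^{-1/2}$, which exceeds $\Gamma J_h^o$ for $\gamma$ close to one. ∎

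### 3.3 The Distances That Work

Call a criterion *stabilizing* for a regular system if, for every $\varepsilon>0$, there is $\delta>0$ with the following property. Whenever $h<\delta$ and $\|\Sigma_0-\bar P\|_F<\delta$, Algorithm 1 keeps $\|P_t-\bar P\|_F<\varepsilon$ for all $t$.

Write $V_h(Q)=D(Q^{-1},\bar P_h)$, and let $g$ be the inner product for which $V_0(\bar Q+E)=g(E,E)+O(\|E\|^3)$. With two sensors, the tracker regulates one component of $E$. The next lemma gives conditions that the remaining components impose.

**Lemma 2.** *Consider a regular system with two sensors $R^\pm=\bar R\pm\Delta$ and $\theta=(\frac12,\frac12)$. If $D$ is stabilizing, then*
$$g(\Delta,\mathcal L\Delta)\ge(n+1)\operatorname{tr}(G)\,g(\Delta,\Delta)\qquad\text{and}\qquad g(\Delta,\mathcal L^{-1}\Delta)\le0.\tag{8}$$

*Proof.* Let $y(Q)$ be the derivative of $V_0$ at $Q$ in the direction $\Delta$, so that $y(\bar Q+E)=2g(E,\Delta)+O(\|E\|^2)$. The two values compared by the tracker differ by $2hy(Q_{t-1})+O(h^2)$. It therefore selects $u_t=-\operatorname{sign}y(Q_{t-1})$ whenever $|y(Q_{t-1})|>Ch$.

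Near $\bar Q$ the drift $\phi_0(Q)+\bar R$ is small. One step thus changes $y$ by an amount of order $h$ with the sign of $u_t$. If $y(\Sigma_0^{-1})=0$, it follows that $y(Q_t)=O(h)$ as long as $Q_t$ stays near $\bar Q$.

Let $\Theta$ be the $g$-orthogonal projection onto the complement of $\Delta$. Near $\bar Q$, the surface $y=0$ is a graph $Q=\bar Q+z+\psi(z)\Delta$ over the range of $\Theta$, with $\psi(z)=O(\|z\|^2)$. Projecting (1) shows that $z_t=\Theta(Q_t-\bar Q)$ is an Euler scheme, with local error $O(h^2)$, for
$$\dot z=\Theta\big[\phi_0(\bar Q+z+\psi(z)\Delta)+\bar R\big].$$
The scheme converges on bounded time intervals. If $D$ is stabilizing, the origin is therefore Lyapunov stable for this equation. Its linearization $\mathcal Z=\Theta\mathcal L|_{\operatorname{range}\Theta}$ has no eigenvalue with positive real part, so $\operatorname{tr}\mathcal Z\le0$ and $\det(-\mathcal Z)\ge0$.

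Take a $g$-orthonormal basis whose first vector is proportional to $\Delta$. Then $\mathcal Z$ is obtained from $\mathcal L$ by deleting the first row and column. Hence $\operatorname{tr}\mathcal Z=\operatorname{tr}\mathcal L-\mathcal L_{11}$ and $\det(-\mathcal Z)=-\det(-\mathcal L)\,(\mathcal L^{-1})_{11}$. Since $\operatorname{tr}\mathcal L=(n+1)\operatorname{tr}G$ and $\det(-\mathcal L)>0$, (8) follows. ∎

**Theorem 2.** *Let $n\ge3$. For a criterion $D$, the following are equivalent.*

*(a) $D$ is stabilizing for every regular system of dimension $n$.*

*(b) $D$ is stabilizing for every regular system of dimension $n$ with two sensors.*

*(c) For every $P\succ0$ there is $\alpha(P)>0$ such that $d_P(H)=\alpha(P)\operatorname{tr}(P^{-1}HP^{-1}H)$.*

*Proof.* **(c) implies (a).** The minimum over active sensors is at most their $\theta^h$-average. On compact sets, Taylor's formula therefore gives
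$$V_h(Q_t)\le V_h(Q_{t-1})+h\,V_h'(Q_{t-1})\big[\phi_h(Q_{t-1})+R(\theta^h)\big]+Ch^2.\tag{9}$$
Under (c), the derivative in (9) is $2\alpha(\bar P)\langle E,\mathcal LE\rangle+O(\|E\|^3+h\|E\|^2)$, where $E=E_{t-1}$. By (2), $V_h(Q_t)\le(1-ch)V_h(Q_{t-1})+Ch^2$ in a fixed neighborhood of $\bar Q$. This proves (a), which contains (b).

**(b) implies (c).** Fix $P$ that is not a multiple of $I$; the remaining case follows by continuity. Change coordinates so that $P$ becomes $I$ and the cost becomes $\operatorname{tr}(\Omega Q^{-1})$, with $\Omega=P$. We must show that $g(E,E)$ is a multiple of $\operatorname{tr}E^2$.

Take any $G$ with $G+G^\top\prec0$, and set $W=\bar R=-\frac12(G+G^\top)$ and $A=-G-W$. Then $\phi_0(I)+\bar R=0$, and in these coordinates $M$ solves $GM+MG^\top=-\Omega$. Every small symmetric $\Delta\ne0$ with $\operatorname{tr}(M\Delta)=0$ gives a regular system with sensors $\bar R\pm\Delta$ and optimal reference $I$. By homogeneity, (8) holds for all $\Delta$ with $\operatorname{tr}(M\Delta)=0$.

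Let $S$ be skew-symmetric of rank two, and let $\Pi_S$ be the orthogonal projector onto its range. Since $n\ge3$, $\Pi_S\ne I$. For small $\mu$ and any real $s$, put
$$M=I+\mu\Pi_S,\qquad G=-\tfrac12\Omega M^{-1}+sS.$$
Then $G+G^\top\prec0$. Also $GM+MG^\top=-\Omega$, because $S$ commutes with $M$. The trace of $G$ does not depend on $s$, so letting $s\to\pm\infty$ in the first inequality of (8) gives
$$g(\Delta,\Delta S-S\Delta)=0\qquad\text{whenever }\operatorname{tr}(M\Delta)=0.$$
As $\mu$ varies, this quadratic form vanishes on infinitely many hyperplanes, so it vanishes identically. Matrices of rank two span the skew-symmetric matrices. Hence $g$ is invariant under conjugation by rotations, and $g(E,E)$ is a symmetric quadratic form in the eigenvalues of $E$:
$$g(E,E)=\alpha\operatorname{tr}E^2+\beta(\operatorname{tr}E)^2.$$

If $\operatorname{tr}(\Omega Z)=0$, then $\Delta=\mathcal LZ$ satisfies $\operatorname{tr}(M\Delta)=0$. The second inequality of (8) gives $g(\mathcal LZ,Z)\le0$. Letting $G\to-vv^\top$ yields
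$$\alpha\,v^\top Z^2v+\beta\,(\operatorname{tr}Z)\,v^\top Zv\ge0.$$
Diagonalize $\Omega$ so that $\Omega_{22}\ne\Omega_{33}$. For each real $s$ there is a diagonal $Z$ with $Z_{11}=s$, $\operatorname{tr}Z=1$ and $\operatorname{tr}(\Omega Z)=0$. Taking $v=e_1$ gives $\alpha s^2+\beta s\ge0$ for all $s$, so $\beta=0$. ∎

**Remark 1.** Both orders of the KL divergence satisfy (c), as does the squared affine-invariant distance. The squared Frobenius, Bures–Wasserstein and log-Euclidean distances do not.

### 3.4 Optimality Guarantees

Put $\Delta_i=R^i-\bar R$ and $\mathcal V=\operatorname{span}\{\Delta_i:i\in\mathsf S\}$. A *walk* is a sequence of symmetric matrices with increments in $\{\Delta_i:i\in\mathsf S\}$. It records the information collected in excess of the design. Define
$$\kappa_L=\min_{\text{walks }x_1,\dots,x_L}\frac1L\sum_{s=1}^Lq(x_s),\qquad \kappa=\lim_{L\to\infty}\kappa_L=\sup_L\kappa_L.\tag{10}$$
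The limit equals the supremum because $L\kappa_L$ is superadditive. The starting point is free, so an optimal walk has mean zero and lies in $\mathcal V$. Also $\kappa\ge\kappa_2=\frac14\min_{i\in\mathsf S}q(\Delta_i)>0$.

The origin is interior, in $\mathcal V$, to the convex hull of the active $\Delta_i^h$. For any Euclidean norm on $\mathcal V$ and small $h$, it follows that
$$\min_{i\in\mathsf S}|x+\Delta_i^h|^2\le|x|^2-c|x|+C\qquad(x\in\mathcal V).\tag{11}$$

**Theorem 3.** *For every regular system and every $\Sigma_0\succ0$, the KL tracker satisfies $\limsup_t\|P_t-\bar P_h\|_F=O(h)$, and its schedule $\sigma^{\rm KL}$ satisfies*
$$0<\kappa\le\liminf_{h\to0}\frac{J_h^*-J_h^o}{h^2}\le\limsup_{h\to0}\frac{J_h(\sigma^{\rm KL})-J_h^o}{h^2}<\infty.$$

*Proof.* **Lower bound.** Fix $L$ and split the sum in (5) into blocks of length $L$. Suppose a block contributes at most $L\kappa_Lh^2$. For small $h$, Lemma 1 shows that it uses only active sensors and that $\|E_t\|=O_L(h)$ throughout it. Within the block, (1) then gives $E_t=E_{t-1}+h\Delta_{\sigma(t)}+O_L(h^2)$, so $E_t/h$ is within $O_L(h)$ of a walk. Thus every block of every schedule contributes at least $L\kappa_Lh^2-O_L(h^3)$. Let $h\to0$ and then $L\to\infty$.

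**Upper bound.** For the KL criterion, the gradient of $V_0$ is $\bar P-Q^{-1}$. Using $A\bar P+\bar PA^\top=\bar P\bar R\bar P-W$ and writing $E=Q-\bar Q$, we get
$$V_0'(Q)[\phi_0(Q)+\bar R]=-\operatorname{tr}(\bar PEQ^{-1}E\bar P\bar R)-\operatorname{tr}(E\bar PEW)\le-c\|E\|^2.$$
The sublevel sets of $V_h$ are compact. On a sublevel set containing $Q_0$, with level independent of $h$, (9) gives $V_h(Q_t)\le(1-ch)V_h(Q_{t-1})+Ch^2$. For small $h$ this set is invariant, and eventually $\|E_t\|^2=O(h)$.

Write $E_t=h(x_t+z_t)$, where $x_t\in\mathcal V$ and $z_t$ is orthogonal to $\mathcal V$ for $\langle\cdot,\cdot\rangle$. Let $\Theta$ be the projection onto that complement. By (1),
$$x_t=x_{t-1}+\Delta^h_{\sigma(t)}+O(\|E_{t-1}\|),\tag{12}$$
$$z_t=z_{t-1}+h\Theta\mathcal L(x_{t-1}+z_{t-1})+O(\|E_{t-1}\|^2+h\|E_{t-1}\|),\tag{13}$$
where the error terms do not depend on $\sigma(t)$.

The derivative of $V_h$ at $\bar Q_h+E$ is $\langle E,\cdot\rangle+O(\|E\|^2+h\|E\|)$, and the candidates for $E_t$ differ by elements of $\mathcal V$ of size $O(h)$. The selected sensor therefore minimizes $\|x_t\|^2$ up to an error
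$$O\big((\|E_{t-1}\|+h)^2/h\big),\tag{14}$$
which is eventually $O(1)$. By (11) and (12), $\|x_t\|$ decreases by a fixed amount whenever it exceeds a fixed constant. So $x_t$ is eventually bounded, uniformly in $h$.

By (2) and (13), we then have $\|z_t\|\le(1-ch)\|z_{t-1}\|+Ch$, so $z_t$ is eventually bounded as well. Hence $\limsup_t\|E_t\|=O(h)$, and (5) completes the proof. ∎

For the constant to be optimal, $x_t$ must also have small local averages. Otherwise it excites the slow variable $z_t$.

**Lemma 3.** *Consider schedules that eventually use only active sensors and satisfy $E_t=h(x_t+z_t)$, with $x_t,z_t$ bounded uniformly in $h$. Suppose (13) holds, where $\Theta$ is an orthogonal projection, possibly the identity, whose range contains $z_t$. Suppose that on consecutive blocks of a fixed length $L$, the mean of $x_t$ has norm at most $\varepsilon$ and the mean of $q(x_t)$ is at most $\beta$. Then*
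$$\limsup_{h\to0}h^{-2}\big(J_h(\sigma)-J_h^o\big)\le(\sqrt\beta+C\varepsilon)^2,$$
*where $C$ depends only on the system.*

*Proof.* Summing (13) over a block and using (2) gives
$$\|z_{t+L}\|\le(1-ch)^L\|z_t\|+ChL\varepsilon+O(h^2).$$
Thus $\limsup_t\|z_t\|\le C\varepsilon+O(h)$. Insert this in (5) and apply Minkowski's inequality. ∎

The next rule looks ahead along a walk and needs no covariance computations after its initial phase.

> **Algorithm 2 (Look-ahead of length $L$).** Run the KL tracker until $\|E_t\|\le Ch$, as Theorem 3 guarantees, and set $x_0=0$. Then repeat the following. Choose $i_1,\dots,i_L\in\mathsf S$ to minimize $\sum_{s=1}^Lq(x_s)$, where $x_s=x_{s-1}+\Delta^h_{i_s}$. Use these sensors, and replace $x_0$ by $x_L$.

Let $\Lambda\subset\mathcal V$ be the lattice generated by the differences $R^i-R^j$ with $i,j\in\mathsf S$.

**Theorem 4.** *Suppose the system is regular and the numbers $\theta_i$, $i\in\mathsf S$, are linearly independent over $\mathbb Q$.*

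*(a) $J_h^*=J_h^o+\kappa h^2+o(h^2)$. For every $\varepsilon>0$, Algorithm 2 with a sufficiently large fixed $L$ has cost at most $J_h^o+(\kappa+\varepsilon)h^2$ for all small $h$.*

*(b) With $x$ uniformly distributed on the torus $\mathcal V/\Lambda$,*
$$\mathbb E\min_{\lambda\in\Lambda}q(x-\lambda)\ \le\ \kappa\ \le\ \frac1{12}\sum_{i\in\mathsf S}(1+2\theta_i)\,q(\Delta_i).$$

*(c) If $\mathsf S=\{1,2\}$, then $\kappa=q(R^1-R^2)/12$ and $J_h(\sigma^{\rm KL})=J_h^*+o(h^2)$.*

*Proof.* Assume $1\in\mathsf S$ and write $|x|=\sqrt{q(x)}$.

**(a)** By (11), there is a radius $B$ such that, for all small $h\ge0$, every point of the ball $\{x\in\mathcal V:|x|\le B\}$ has a successor in that ball. A minimizing block that starts in the ball also ends there. Otherwise, replacing everything after its last visit by a continuation inside the ball would lower its cost.

Let $\beta_L$ be the largest optimal mean of $q$ over a block, among starting points in the ball, at $h=0$. We claim that $\beta_L\to\kappa$.

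A word of length $\ell$ that uses sensor $i$ exactly $\ell_i$ times has displacement
$$\sum_{i\in\mathsf S\setminus\{1\}}(\ell_i-\ell\theta_i)(R^i-R^1).$$
By Kronecker's theorem, these displacements are dense in $\mathcal V$. The required counts $\ell_i$ are nonnegative when $\ell$ is large. Fix $\varepsilon>0$. By compactness, finitely many words suffice to move any point of the ball to within $\varepsilon$ of any $y\in\mathcal V$ with $q(y)\le\kappa(1+1/\varepsilon)$.

Take an optimal walk in (10) of length $L'=L+\lceil\varepsilon L\rceil$. One of its first $\lceil\varepsilon L\rceil$ points satisfies this bound on $q$. Move to within $\varepsilon$ of that point, and then copy the increments of the walk until the block is full. This gives
$$L\beta_L\le C(\varepsilon)+L'(\sqrt\kappa+\varepsilon)^2.$$
Let $L\to\infty$ and then $\varepsilon\to0$. Since $\beta_L\ge\kappa_L$, the claim follows.

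Each block of Algorithm 2 has mean cost at most $\beta_L+O_L(h)$. After its mean $\bar x$ is subtracted, its mean cost is at least $\kappa_L-O_L(h)$. Hence $q(\bar x)\le\beta_L-\kappa_L+O_L(h)$.

The sequence $z_t=E_t/h-x_t$ satisfies (13) with $\Theta$ the identity. Since $x_t$ is bounded, (2) shows that a sufficiently large fixed ball is invariant for $z_t$ when $h$ is small. Lemma 3 now gives the upper bound, and Theorem 3 gives the lower bound.

**(b)** Every walk satisfies $x_s\equiv x_1+(s-1)\Delta_1$ modulo $\Lambda$. By Weyl's theorem, this translation is equidistributed on $\mathcal V/\Lambda$, uniformly in the starting point. The lower bound follows.

For the upper bound, give sensor $i$ a tick at each real time $k/\theta_i$, $k\ge1$, and use the sensors in the order of their ticks. Since $\sum_i\theta_i\Delta_i=0$, the points
$$\textstyle\sum_i\big(\frac12-\{\theta_i\tau\}\big)\Delta_i,$$
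taken at successive ticks $\tau$, form a walk. Here braces denote the fractional part. A fraction $\theta_j$ of the ticks belongs to sensor $j$. At those ticks the $j$th coefficient is $\frac12$, and the others are jointly equidistributed on $[-\frac12,\frac12]$. The mean of $q$ along the walk is therefore
$$\sum_j\theta_j\Big[\tfrac14q(\Delta_j)+\tfrac1{12}\sum_{i\ne j}q(\Delta_i)\Big],$$
which is the stated bound.

**(c)** Put $\Delta=R^1-R^2$, so that $\Delta_1=\theta_2\Delta$ and $\Delta_2=-\theta_1\Delta$. Both bounds in (b) equal $q(\Delta)/12$.

For the KL tracker, write $x_t=y_t\Delta$ in the proof of Theorem 3. Eventually $\|E_t\|=O(h)$. By (12), the two candidates for $y_t$ are then $y'=y_{t-1}-\theta_1+O(h)$ and $y'+1$. By (14), the tracker takes $y'+1$ if $y'<-\frac12-Ch$, and $y'$ if $y'>-\frac12+Ch$. Thus $y_t$ enters the interval $|y|\le\frac12+Ch$ and stays there.

On a block of length $L$, we have $y_{t+s}\equiv y_t-s\theta_1+O(Lh)$ modulo one. Since $\theta_1$ is irrational, the block means of $y$ and $y^2$ are within any prescribed $\varepsilon$ of $0$ and $1/12$, once $L$ is large and $h$ is then small. Lemma 3 completes the proof. ∎

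## 4 Closed-Form Evaluation

Consider two independent random walks, so that $A=0$ and $W=\operatorname{diag}(w_1,w_2)$. Let $R^1=\operatorname{diag}(1,0)$ and $R^2=\operatorname{diag}(0,1)$. The optimal design has $\theta_i\propto w_i^{1/3}$ and variances $p_i=\sqrt{w_i/\theta_i}$. Moreover $M_{ii}=p_i^3/(2w_i)$, and so $q(R^1-R^2)=\frac32(p_1^3+p_2^3)$. If $(w_1/w_2)^{1/3}$ is irrational, Theorem 4 gives
$$J_h^*-J_h^o=\tfrac18(p_1^3+p_2^3)\,h^2+o(h^2),$$
and rule (3) attains this value.

The closed form does need the arithmetic hypothesis. If $w_1=w_2=w$, then $p_1=p_2=p=\sqrt{2w}$. Solving the scalar Riccati equations for the alternating schedule gives
$$J_h(\sigma^{\rm alt})-J_h^o=2\sqrt{2w+h^2w^2}-2\sqrt{2w+h^2w^2/4}=\tfrac3{16}p^3h^2+O(h^4).$$
This matches the lower bound $\kappa_2=\frac3{16}p^3$ from Theorem 3, so alternation is optimal to second order. At nearby irrational frequencies the coefficient tends to $\frac14p^3$. The second-order cost of scheduling is therefore a discontinuous function of the plant.

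## 5 Conclusion

For regular time-invariant systems under fast sampling, the success of covariance tracking depends on the distance. The Frobenius norm can lose an arbitrary factor. In dimension at least three, the Fisher–Rao metric is, up to scale, the only smooth local geometry that is always stable. The Kullback–Leibler tracker achieves the optimal order $h^2$, and it achieves the optimal constant for two active sensors with irrational frequencies.

We have not determined the exact coefficient for general rationally dependent frequencies. The classification of distances for $n=2$ also remains open.
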